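# Distance Transform Gradient Densities Determine Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurumoorthy and Rangarajan showed that the power spectrum of $\exp(iS/\tau)$, where $S$ is the distance transform of a planar point-set, converges to the distribution of the orientation of $\nabla S$. We solve the corresponding inverse problem. Weight the window by a Gaussian whose center is not interior to it, as in a cell of a histogram of oriented gradients. We prove that the orientation distribution then determines *every* simple, cusp-free semialgebraic contour: point-sets, polygons, splines and algebraic curves, convex or not, with any number of components. Consequently $2N+1$ smoothed bins separate all members of an $N$-parameter family of contours. The theorem is false for $C^\infty$ contours. The proof combines the transcendence of the error function with a billiard argument at a complex direction. We also prove uniqueness for generic point-sets under the uniform weight, and for semialgebraic shapes without flat faces in every dimension under almost every analytic weight.

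## 1. Introduction

The distance transform of a compact set $Y\subset\mathbb R^2$ is

$$S(x)=\min_{y\in Y}|x-y|.$$

It turns a shape into a scalar field with $|\nabla S|=1$ almost everywhere outside $Y$. Its gradient is therefore described by an orientation. Histograms of oriented gradients (HOG) are among the standard descriptors of computer vision [3].

Gurumoorthy and Rangarajan [1] computed the orientation density for a finite set $Y$ in a polygonal window $\Omega$. They proved that it is the limit, as $\tau\to0$, of the power spectrum of the complex wave representation $\exp(iS/\tau)$. A version for smooth functions in any dimension followed in [2].

These results explain how to obtain the density from the shape. They leave open what the density says about the shape. One would expect it to say little, since the power spectrum discards the Fourier phase and the histogram discards the location of every vote. We show that, for the contours used in geometric modeling, no information is lost.

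## 2. Main Contribution

Let $\Omega\subset\mathbb R^2$ be an open, bounded, convex polygon. Give each point a Gaussian weight, and choose coordinates in which this weight is $e^{-|x|^2}$. We assume that $0\notin\Omega$. This is the geometry of a cell in [3], where the Gaussian is centered at the common corner of four cells. By convexity,

$$x\in\Omega\quad\Longrightarrow\quad -x\notin\overline\Omega. \tag{2.1}$$

A **drawing** is a nonempty compact semialgebraic set $Y\subset\Omega$ with empty interior. It is a finite union of points and algebraic arcs. A **contour** is a drawing with at most two half-branches at each point, these having distinct unit tangents. Corners, endpoints and isolated points are allowed in a contour. Junctions and cusps are not.

The **gradient distribution** of $Y$ is the measure on the circle given by

$$\mu_Y(A)=\int_\Omega \mathbf 1\{\nabla S(x)\in A\}\,e^{-|x|^2}\,dx. \tag{2.2}$$

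Our main result, Theorem 5.1, states that for any two contours

$$\mu_{Y_1}=\mu_{Y_2}\quad\Longrightarrow\quad Y_1=Y_2 .$$

There is no genericity assumption, and no bound on the degree or on the number of pieces.

Section 3 gives a closed form for the density. Section 4 shows that equality of two densities forces a mirror symmetry among the endpoints of their gradient rays. Section 5 shows that two different contours cannot sustain this symmetry. Section 6 treats the power spectrum, finite histograms, the necessity of the hypotheses, the uniform weight and higher dimensions.

### 2.1. Motivation from convex geometry

The model for our result is Minkowski's theorem: a convex body is determined up to translation by the distribution of its normals. This is the basis of the extended Gaussian image [4]; see [5] for stability. The distribution of normals does not determine a nonconvex shape, even a polygon.

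Histograms of pairwise distances determine *generic* point-sets [6] and *generic* polygons [7]. The Euler characteristic transform determines every compact semialgebraic set [8], but it records a whole function for each direction, whereas (2.2) records one number. We know of no earlier uniqueness theorem for the gradient distribution of the distance transform of a nonconvex shape.

Several tools are borrowed.

- Lemma 4.2 is an instance of the Liouville–Ostrowski theory of integration in finite terms [9, 10].
- Independence of Gaussian terms is used in [11] to identify piecewise affine maps.
- Examining reflections at complex isotropic directions is familiar from algebraic billiards [12].
- The dimension counts in Section 6 follow Sontag [13] and Sauer, Yorke and Casdagli [14].

We use standard semialgebraic geometry [15] without further comment.

## 3. The Gradient Density of a Drawing

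Put $\omega=(\cos\theta,\sin\theta)$ and $\omega^\perp=(-\sin\theta,\cos\theta)$, and write points as $x=t\omega+z\omega^\perp$. A prime denotes $d/d\theta$. If $z$ and $t$ depend on $\theta$, then

$$x'=(t'-z)\,\omega+(t+z')\,\omega^\perp. \tag{3.1}$$

A real-analytic function of $\theta$ is called *algebraic* if it is algebraic over $\mathbb C(e^{i\theta})$.

A **ray** of $Y$ with direction $\omega$ and **foot** $y\in Y$ is a maximal open segment $\{y+s\omega:0<s<\ell\}\subset\Omega$ on which $S=s$. Its **end** is $y+\ell\omega$, and $S>0$ there. At a point of a ray, the foot is the only nearest point of $Y$ and $\nabla S=\omega$. Distinct rays are therefore disjoint.

If $S$ is $C^1$ near $x\in\Omega\setminus Y$, then $x$ lies on a ray. Indeed, $S$ grows at unit speed along an integral curve of $\nabla S$ starting at $x$. By the triangle inequality, this curve prolongs the segment from the nearest point to $x$. Since $S$ is semialgebraic, the rays cover almost all of $\Omega$.

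The pairs $(x,\omega)$ with $x$ on a ray of direction $\omega$ form a semialgebraic set of dimension two. Hence, after finitely many directions are deleted, the rays over each remaining interval of directions form finitely many families

$$\{s\omega+z_k\omega^\perp:\ h_k<s<b_k\},$$

where $z_k,h_k,b_k$ are algebraic functions of $\theta$.

The foot $y_k(\theta)$ minimizes, among all the points $y_k(\cdot)$, the distance to a point of its own ray. So $\omega\cdot y_k'=0$, and (3.1) gives

$$z_k=h_k'. \tag{3.2}$$

If $x(\theta)$ is the end of the ray, then $S(x)=b_k-h_k$, and therefore

$$(S\circ x)'=\omega\cdot x'. \tag{3.3}$$

By (3.1), the Jacobian of $(\theta,s)\mapsto s\omega+z_k\omega^\perp$ is $|s+z_k'|$. On each of our intervals, $\mu_Y$ thus has the density

$$P_Y(\theta)=\sum_k e^{-z_k^2}\int_{h_k}^{b_k}|s+z_k'|\,e^{-s^2}\,ds. \tag{3.4}$$

For a point-set, and without the Gaussian factors, this is the closed form $\frac12\sum_kR_k^2(\theta)$ of [1], with $R_k=b_k-h_k$.

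A family with a constant foot is a **fan**. For a fan, $z'=-h$. An arc is **central** if it lies on a circle centered at $0$. It is **curved** if no subarc is straight or central.

For a fan, and for a family whose feet trace a curved arc, both $h$ and $z$ are nonconstant. Otherwise $h$ would be affine in $\theta$ by (3.2), and hence constant because it is algebraic. The foot $h\omega$ would then be the origin or would trace a central arc.

## 4. A Mirror Relation between Ray Endpoints

Fix two drawings $Y_1,Y_2$, with distance transforms $S_1,S_2$.

A **front** is a pair $(z,t)$ of algebraic functions on an interval of directions. We also write it as $(x,\omega)$, where $x=t\omega+z\omega^\perp$. Statements about fronts are understood after deleting finitely many directions and passing to a remaining interval. All signs and incidences below are then independent of $\theta$.

Let $\chi_i(s)=1$ if $s\omega+z\omega^\perp$ lies on a ray of $Y_i$ with direction $\omega$, and let $\chi_i(s)=0$ otherwise. Define

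$$j(z,t)=\text{the jump of }\chi_1-\chi_2\text{ at }s=t,$$

$$\kappa(z,t)=\text{the jump of }(\chi_1-\chi_2)\operatorname{sgn}(s+z')\text{ at }s=t.$$

If $t+z'\ne0$, then $\kappa=j\operatorname{sgn}(t+z')$. A front with $\kappa\neq0$ lies in $\overline\Omega$. It is a piece of one of the finitely many fronts

$$(z_k,h_k),\qquad (z_k,b_k),\qquad (z_k,-z_k') \tag{4.1}$$

belonging to $Y_1$ or $Y_2$.

**Theorem 4.1 (Mirror Theorem).** *Suppose that $P_{Y_1}=P_{Y_2}$ on an interval. Let $(z,t)$ be a front over this interval that lies in $\Omega$, with $z$ and $t$ nonconstant. Then*

$$\kappa(z,t)=\kappa(z,-t)+\kappa(-z,t). \tag{4.2}$$

We call $(z,-t)$ and $(-z,t)$ the **mirror fronts** of $(z,t)$.

### 4.1. An Intuitive View of Theorem 4.1

Put $E(t)=\int_0^te^{-s^2}ds$. Each endpoint of a ray contributes a multiple of $z'e^{-z^2}E(t)$ to (3.4). The geometry of the drawing is algebraic and $E$ is not, so such a term can be cancelled only by a copy of itself.

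The term remembers both coordinates of the endpoint, but only up to sign. Changing both signs takes the point out of the window. The two other sign changes remain, and they appear in (4.2).

### 4.2. Proof of Theorem 4.1

Given finitely many algebraic functions, let $\mathcal K$ be the field they generate over $\mathbb C(e^{i\theta})$. It is closed under differentiation. Let $\mathcal R$ be the ring of finite sums of terms $ae^g$, where $a\in\mathcal K$ and $g$ is an integer combination of the squares of the given functions. The following lemma is proved in Appendix A.

**Lemma 4.2.** *Let $t_1,\dots,t_m$ be nonconstant functions among the given ones, with $t_k\ne\pm t_l$ for $k\ne l$. If $r_1,\dots,r_m\in\mathcal R$ and $\sum_k r_kE(t_k)\in\mathcal R$, then every $r_k$ vanishes.*

For fixed $z$, the step function $(\chi_1-\chi_2)\operatorname{sgn}(s+z')$ equals $\sum_t\kappa(z,t)\mathbf 1\{s>t\}$. Hence (3.4) gives

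$$0=P_{Y_1}-P_{Y_2}=\sum_{(z,t)}\kappa(z,t)\,e^{-z^2}\Big[\tfrac12e^{-t^2}+z'\big(\tfrac{\sqrt\pi}{2}-E(t)\big)\Big].$$

Since $E$ is odd, Lemma 4.2 shows that for each nonconstant $t$,

$$\sum_z\big(\kappa(z,t)-\kappa(z,-t)\big)\,z'e^{-z^2}=0 .$$

Integrating, we find that $\sum_z(\kappa(z,t)-\kappa(z,-t))E(z)$ is constant. A second application of the lemma gives, for each nonconstant $z$,

$$\kappa(z,t)-\kappa(z,-t)=\kappa(-z,t)-\kappa(-z,-t).$$

The last term vanishes by (2.1). ∎

## 5. Gradient Histograms as Complete Shape Descriptors

**Theorem 5.1.** *Let $Y_1,Y_2$ be drawings with $\mu_{Y_1}=\mu_{Y_2}$. Then they contain the same curved arcs and have the same isolated points. If both are contours, or if neither contains a straight or central arc, then $Y_1=Y_2$.*

### 5.1. An Intuitive View of Theorem 5.1

By Theorem 4.1, a foot present in only one drawing must be compensated by the end of a ray at a mirror point.

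A curved arc emits rays on both sides, and the two sides have the same mirror points. Two rays would have to meet head-on there, which their geometry forbids.

A corner emits rays on one side only and needs another argument. The end of a ray lies on the medial axis, where a second ray also ends. That ray needs a mirror partner too, and so on. This produces a billiard-like sequence of fronts. An order of growth at a complex direction increases at every step, so the sequence never repeats. But only finitely many fronts are available.

Once curved arcs and corners are known, the remaining pieces can be filled in uniquely.

### 5.2. Proof of Theorem 5.1

Call a front **oblique** if both components of $x'$ in (3.1) are nonzero. By (3.2), an oblique front is not a front of feet, so each $\chi_i$ jumps there by $0$ or $-1$. Thus, for an oblique front,

$$\kappa(x,\omega)\ne0\iff\text{exactly one drawing has rays of direction }\omega\text{ ending at }x. \tag{5.1}$$

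That drawing is $Y_1$ if $j<0$, and $Y_2$ if $j>0$.

We need the law of reflection on the medial axis, which is proved in Appendix B.

**Lemma 5.2.** *Let $(x,\omega)$ be a front in $\Omega$ consisting of ends of rays of a drawing $Y$, with $\omega^\perp\cdot x'\ne0$. Let $\tilde\omega$ be the reflection of $\omega$ in the tangent line of the curve $x$. Then rays of $Y$ with direction $\tilde\omega$ also end at $x$.*

#### Following a discrepancy through repeated reflections

To a front we associate the functions

$$\zeta=e^{i\theta},\qquad X=(t+iz)\,\zeta,\qquad X^*=(t-iz)\,\zeta^{-1}.$$

For real $\theta$, $X$ is the point $x$ as a complex number and $X^*$ is its conjugate. All three functions are meromorphic on the compact Riemann surface of the field $\mathbb C(\zeta,z,t)$.

At a point of that surface, let $m,\alpha,\beta$ be the pole orders of $\zeta$, $t-iz$ and $t+iz$ respectively. A zero counts as a pole of negative order. Call the front **escaping** if, at some point of the surface,

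$$m>0,\qquad \alpha>0,\qquad \beta<\min(\alpha,m). \tag{5.2}$$

**Lemma 5.3.** *If $\mu_{Y_1}=\mu_{Y_2}$, then every escaping front in $\Omega$ has $\kappa=0$.*

*Proof.* Suppose that $\kappa\ne0$. Since $\alpha>\max(0,\beta)$, both $t$ and $z$ have a pole and are nonconstant. By Theorem 4.1, one of the mirror fronts $(\hat x,\omega)$ has $\kappa\ne0$. Its complex coordinates are

$$\hat X=\pm(t-iz)\,\zeta,\qquad \hat X^*=\pm(t+iz)\,\zeta^{-1}.$$

Their pole orders are $\alpha+m>0$ and $\beta-m<0$.

No relation $a\hat X+\bar a\hat X^*=c$ with $a\neq0$ can therefore hold, so $\hat x$ does not lie on a line. Since $\hat x\in\overline\Omega$ and $\Omega$ is a polygon, this front lies in $\Omega$.

Both orders are nonzero, so $d\hat X/d\hat X^*$ has pole order

$$(\alpha+m)-(\beta-m)=2m+\alpha-\beta>2m .$$

By (3.1), a nonconstant front that is not oblique satisfies $dX/dX^*=\pm\zeta^2$. Hence $(\hat x,\omega)$ is oblique.

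The quotient $d\hat X/d\hat X^*$ is the square of the unit tangent of $\hat x$. The reflected direction is therefore

$$\tilde\zeta=\zeta^{-1}\,\frac{d\hat X}{d\hat X^*},\qquad\text{with pole order }\ \tilde m=m+\alpha-\beta .$$

In particular $\tilde\zeta$ is nonconstant. Parametrized by its own angle, $(\hat x,\tilde\omega)$ is again an oblique front in $\Omega$.

Reflection is an involution. So by Lemma 5.2, a drawing has rays ending at $\hat x$ in direction $\omega$ if and only if it has rays ending there in direction $\tilde\omega$. By (5.1), $\kappa(\hat x,\tilde\omega)\neq0$.

For the new front, $\tilde t-i\tilde z=\hat X^*\tilde\zeta$ has pole order $\alpha$, and $\tilde t+i\tilde z=\hat X/\tilde\zeta$ has pole order $\beta$. We have thus obtained another escaping front in $\Omega$ with $\kappa\neq0$, and the orders have changed by

$$(m,\alpha,\beta)\longmapsto(m+\alpha-\beta,\ \alpha,\ \beta).$$

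These orders are computed on the original surface. Passing to the surface of the new front divides them by a common positive factor, which affects neither (5.2) nor the ratio $m/\alpha$.

Iterating, we obtain fronts with $\kappa\ne0$ that realize infinitely many ratios $m/\alpha$ at poles of $\zeta$. But there are only finitely many fronts (4.1), and $\zeta$ has finitely many poles on each of their surfaces. This is a contradiction. ∎

We will apply the lemma to fronts of the form

$$x=y+\rho\,\omega,\qquad y\in\Omega\text{ fixed},\qquad \rho\text{ a rational function of }\zeta\text{ bounded at }\zeta=\infty. \tag{5.3}$$

Here $t-iz=\bar y\zeta+\rho$ and $t+iz=y/\zeta+\rho$, with $y\ne0$. At $\zeta=\infty$ we have $m=\alpha=1$ and $\beta\le0$. These fronts are therefore escaping.

#### Recovering the curved arcs

Suppose that $Y_1\setminus Y_2$ contains a curved arc. After shortening it, we may assume that it is analytic, has nonzero curvature, and is all of $Y_1$ nearby. Parametrize it by its normal as $y=h\omega+z\omega^\perp$. Then $z=h'\neq0$ and $h+z'\ne0$.

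Rays of $Y_1$ leave $y$ in both directions $\pm\omega$, and no ray of $Y_2$ has its foot at $y$. Hence

$$j(y,\omega)\ge1,\qquad j(y,-\omega)\ge1. \tag{5.4}$$

Both directions have the same mirror points $\pm\hat x$, where

$$\hat x=-h\omega+z\omega^\perp,\qquad \hat x'=-2z\,\omega+(h''-h)\,\omega^\perp .$$

No nonzero solution of $h''=h$ is algebraic in $e^{i\theta}$, so the mirror fronts are oblique. By (4.2), (5.1) and (5.4), a ray of direction $\omega$ ends at one of $\pm\hat x$, and so does a ray of direction $-\omega$.

These two ends cannot both lie on $\partial\Omega$. If they did, they would lie on one supporting line. (If they are antipodal, take a supporting line at their midpoint $0$.) Rays from inside $\Omega$ cannot reach one supporting line in opposite directions.

So one mirror point lies in $\Omega$, and we rename it $\hat x$ if necessary. The other lies outside $\overline\Omega$ by (2.1).

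Now (4.2) reads $\kappa(\hat x,\pm\omega)=\kappa(y,\pm\omega)$. Replacing $\theta$ by $\theta+\pi$ changes the sign of $t+z'$ both at $y$ and at $\hat x$. Hence, by (5.4), the jumps $j(\hat x,\omega)$ and $j(\hat x,-\omega)$ have the same sign.

The *same* drawing therefore has rays ending at $\hat x$ in both directions. Applying (3.3) to each family gives $\omega\cdot\hat x'=-\omega\cdot\hat x'$, which contradicts obliqueness. By symmetry, $Y_1$ and $Y_2$ contain the same curved arcs.

#### Recovering the fans

We show that the two drawings have the same fans, up to finitely many directions. Suppose that, over some interval, $Y_1$ has a fan at $y$ and $Y_2$ does not.

The front $x=y$ has the form (5.3), so $\kappa=0$ there. On its lines, $\operatorname{sgn}(s+z')=\operatorname{sgn}(s-h)$.

Just after $y$ we have $\chi_1=1$. We also have $\chi_2=0$: the rays of $Y_2$ in these directions do not start at $y$, and being disjoint they cannot all pass through it. Just before $y$ we have $\chi_1=0$. So $\kappa=0$ forces $\chi_2=1$ just before $y$.

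Thus rays of $Y_2$ end at $y$. Their feet are $y-r\omega$, where $r=S_2(y)>0$. These feet trace a circular arc with center $y\ne0$. It is a curved arc, so it also belongs to $Y_1$.

The rays of $Y_1$ leaving this arc in direction $\omega$ must end before they reach $y\in Y_1$, say at

$$x=y+\rho\,\omega,\qquad -r<\rho<0.$$

The point $x$ is interior to a ray of $Y_2$, and $\omega^\perp\cdot x'=\rho\ne0$. Hence $\kappa(x,\omega)\ne0$.

By Lemma 5.2, $x$ has a second nearest point $y_1(\theta)$ in $Y_1$. This point is not in $Y_2$, because $S_2(x)=S_1(x)=r+\rho$ and $x$ has only one nearest point in $Y_2$. By the previous step, $y_1$ is constant, or traces a central arc, or traces a segment.

In the first two cases,

$$|y+\rho\omega-c|^2=(\rho+a)^2 .$$

If $y_1$ is constant, then $c=y_1$ and $a=r$. If $y_1$ traces a central arc, then $c=0$ and $a$ is a constant. This equation gives

$$\rho=\frac{a^2-|y-c|^2}{2\big((y-c)\cdot\omega-a\big)},$$

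and in both cases the denominator is not identically zero.

In the third case, $\nu\cdot(y+\rho\omega)=\rho+a$ for a fixed unit vector $\nu$ and a constant $a$. This gives

$$\rho=\frac{a-\nu\cdot y}{\nu\cdot\omega-1}.$$

In every case $\rho$ is rational in $\zeta$ and bounded at $\zeta=\infty$. So $(x,\omega)$ has the form (5.3), contradicting Lemma 5.3.

A point of a drawing is isolated exactly when it carries a fan in all directions. The isolated points therefore agree. This proves the theorem except for the assertion about contours.

#### Filling in the straight and central arcs

Let $Y_1,Y_2$ be contours. For $p\in Y_i$, let $T_i(p)$ be the set of unit tangents of the half-branches at $p$.

A ray leaves $p$ in direction $\omega$ if $\omega\cdot v<0$ for all $v\in T_i(p)$. No ray does so if $\omega\cdot v>0$ for some $v\in T_i(p)$. Hence $p$ carries a fan unless $T_i(p)=\{v,-v\}$, and a fan determines $T_i(p)$.

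Call $p$ **marked** if it carries a fan or a curved half-branch. By the previous two steps, the contours have the same marked points. Moreover,

$$T_1(p)=T_2(p)\quad\text{at every marked point.} \tag{5.5}$$

Indeed, if there is no fan, both sets equal $\{v,-v\}$, where $v$ is tangent to the common curved half-branch.

Suppose that the symmetric difference $Y_1\triangle Y_2$ contains a segment of a line $L$ with direction $v$. Up to a finite set, $(Y_1\triangle Y_2)\cap L$ is a union of disjoint closed intervals. Choose an endpoint $p$ of one of them with $v\cdot p\ne0$. No central arc is tangent to $L$ at $p$.

The numbers of straight half-branches along $L$ at $p$ have different parities in the two contours, so one contour has exactly one. In that contour, either $p$ carries a fan, or the other half-branch is tangent to $L$ and hence curved. Thus $p$ is marked.

By (5.5), the contours have the same tangents at $p$, and they have the same curved half-branches. They therefore have the same straight half-branches along $L$, a contradiction.

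Suppose next that $Y_1\triangle Y_2$ contains a central arc. No full circle about $0$ lies in $\Omega$. So there is a point $p$ at which the total numbers of half-branches of $Y_1$ and $Y_2$ have different parities. One contour has an endpoint at $p$. Then $p$ is marked, contradicting (5.5).

Hence $Y_1\triangle Y_2$ is finite. Since the contours are closed, it consists of isolated points, and these agree. Therefore $Y_1=Y_2$. ∎

## 6. Consequences of the Main Theorem and Companion Results

Define the tapered wave function and its power spectrum by

$$\phi_\tau=\mathbf 1_\Omega\,e^{-|x|^2/2}\,e^{iS/\tau},\qquad P_\tau(u)=\frac1{(2\pi\tau)^2}\Big|\int\phi_\tau(x)\,e^{-iu\cdot x/\tau}dx\Big|^2 .$$

**Corollary 6.1.** *Two distinct contours have different power spectra for all sufficiently small $\tau$. This remains true after the spectra are integrated in the radial direction.*

*Proof.* We recall the standard argument for the limit studied in [1]. By Plancherel's theorem and dominated convergence,

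$$\int P_\tau(u)e^{iu\cdot v}du=\int\phi_\tau(x+\tau v)\overline{\phi_\tau(x)}\,dx\longrightarrow\int_\Omega e^{iv\cdot\nabla S}e^{-|x|^2}dx .$$

By Lévy's continuity theorem, $P_\tau$ converges weakly to $\mu_Y$, and so does its angular marginal. Now apply Theorem 5.1. ∎

To pass to finitely many bins we use a theorem of Cluckers and Miller [16]. The integral of a bounded, globally subanalytic function $f(x,a)$ over $x\in\Omega$ is a finite sum of products of globally subanalytic functions of $a$ and logarithms of such functions. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Definable maps do not increase dimension, finite-to-one definable maps preserve it, and a definable subset of $\mathbb R^B$ of dimension less than $B$ has measure zero [17].

**Corollary 6.2.**

1. *Let $(Y_a)$ be a semialgebraic family of contours with $N$ real parameters. For almost every choice of angles $\varphi_1,\dots,\varphi_{2N+1}$, the smoothed bins*
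$$H_Y(\varphi_k)=\int e^{\cos(\theta-\varphi_k)}\,d\mu_Y(\theta)$$
*separate all distinct contours of the family.*
2. *For almost every division of the circle into $4K+2$ intervals, the ordinary histogram separates all nonempty sets of at most $K$ points in $\Omega$.*

*Proof.* (1) No Fourier coefficient of $e^{\cos\theta}$ vanishes. By Theorem 5.1, if $Y_a\ne Y_b$ then $H_{Y_a}-H_{Y_b}$ is a nonzero analytic function, with finitely many zeros. The tuples $(a,b,\varphi_1,\dots,\varphi_{2N+1})$ for which separation fails thus form a definable set of dimension at most $2N$. Its projection to the angles has measure zero.

(2) Let $Y_1,Y_2$ be finite, with $y\in Y_1\setminus Y_2$, and let $(z,h)$ be the front $x=y$. Since $-y\notin\Omega$, the fan at $y$ is the only family with offset $\pm z$. Hence $\kappa(z,h)=1$, $\kappa(z,-h)\le0$ and $\kappa(-z,h)=0$. By Theorem 4.1, the two densities agree on *no* interval.

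So $D(\varphi)=(\mu_{Y_1}-\mu_{Y_2})([0,\varphi])$ takes each value finitely often. The histograms agree only if $D$ takes a common value $c$ at all the cut points. The data $(Y_1,Y_2,c)$ have $4K+1$ parameters, and we conclude as in (1). ∎

The histogram depends continuously on the points. By invariance of domain, at least $2K$ bins are therefore necessary in (2).

The next proposition shows that the main hypotheses are needed. Its proof is in Appendix C.

**Proposition 6.3.** *Uniqueness for contours fails if we allow any one of the following:*

1. *a Gaussian centered inside $\Omega$;*
2. *junctions;*
3. *$C^\infty$ arcs in place of algebraic arcs.*

For the uniform weight used in [1], uniqueness fails even for point-sets. In $(0,5)\times(0,2)$, the sets $\{1,2,4\}\times\{1\}$ and $\{1,3,4\}\times\{1\}$ have the same density, because their gradient fields differ by an exchange of two vertical strips. Such examples are exceptional, as we prove in Appendix D.

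**Theorem 6.4.** *Use the uniform weight on a convex polygon $\Omega$. For each $K$ there is a proper algebraic subset of $\Omega^K$ such that any two point-sets outside these exceptional subsets, of any sizes, coincide if they have the same gradient density.*

An arbitrarily small analytic perturbation of the weight removes all these exceptions, in every dimension. The proof is in Appendix E.

**Theorem 6.5.** *Let $\Omega\subset\mathbb R^d$ be an open, bounded, convex polytope, and let $w_0>0$ be analytic near $\overline\Omega$. In (2.2) use the weight*

$$w=w_0+\varepsilon\sum_\gamma \xi_\gamma\,\frac{x^\gamma}{\gamma!},$$

*where $\gamma$ runs over all multi-indices, the $\xi_\gamma$ are independent and uniform on $[-1,1]$, and $\varepsilon>0$ is small enough that $w>0$. Almost surely, $Y\mapsto\mu_Y$ is injective on the class of all nonempty compact semialgebraic subsets of $\Omega$ that contain no relatively open piece of a hyperplane.*

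## 7. Significance of the Result and Concluding Remarks

The limit computed in [1] turns out to be a complete description of a contour once a Gaussian taper is applied. Theorem 5.1 is an analogue of Minkowski's uniqueness theorem in which algebraicity takes the place of convexity.

### 7.1. Advantages of the descriptor

The descriptor requires no parametrization of the contour and no correspondence between points. One weight serves for all contours at once.

It is also continuous. If drawings converge to a drawing in the Hausdorff metric, their nearest-point maps converge almost everywhere, so their gradient distributions converge weakly. On a compact family of contours, $Y\mapsto\mu_Y$ is therefore a homeomorphism onto its image.

### 7.2. Possible extensions

We have proved uniqueness, but we have given neither a rate of stability nor a reconstruction algorithm for general contours. Proposition 6.3(3) suggests that stability deteriorates as the degree grows.

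We also do not know whether the Gaussian itself determines algebraic surfaces in three dimensions. Theorem 6.5 covers only almost every perturbation of it.

## Appendix A. Proof of Lemma 4.2

If $g\in\mathcal K$ is nonconstant, then $e^g\notin\mathcal K$. Indeed, $dg$ has a pole of order at least two on the Riemann surface of $\mathcal K$, while a logarithmic differential has only simple poles.

It follows that exponentials whose exponents are distinct modulo constants are linearly independent over $\mathcal K$. To see this, take a shortest relation, divide it by one of its terms, and differentiate. The result is a shorter relation, so each of its terms vanishes. Every term of the normalized relation was therefore constant, which is impossible.

Each element of $\mathcal R$ thus has a well-defined number of terms, and differentiation does not increase this number.

Let $M$ be the set of vectors $(r_1,\dots,r_m)\in\mathcal R^m$ with $\sum r_kE(t_k)\in\mathcal R$. It is an $\mathcal R$-module. It is closed under differentiation because $E(t_k)'=t_k'e^{-t_k^2}\in\mathcal R$.

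Suppose that $M\ne0$, and choose a nonzero vector with the fewest terms in total. Divide it by one of its terms. Its derivative then has fewer terms and must vanish. So the vector consists of constants $c_k$, with $c_1\ne0$, say.

Differentiate the relation $\sum c_kE(t_k)\in\mathcal R$, and keep the terms whose exponent is $-t_1^2$ modulo constants. Taking $t=t_1$ as the independent variable, we obtain some $a\in\mathcal K$ with

$$\frac{da}{dt}-2ta=c_1+\sum_k c_ke^{-\gamma_k}\frac{dt_k}{dt}.$$

The sum runs over those $k\ne1$ for which $t_k^2=t^2+\gamma_k$ with $\gamma_k$ constant. By hypothesis, $\gamma_k\ne0$.

Apply the normalized trace from $\mathcal K$ to $\mathbb C(t)$, which commutes with $d/dt$. Each $t_k$ in the sum has trace zero, since $t^2+\gamma_k$ is not a square in $\mathbb C(t)$. We obtain a rational function $A$ with

$$\frac{dA}{dt}-2tA=c_1\ne0 .$$

A finite pole of $A$ would produce a pole on the left, so $A$ is a polynomial. The left side is then zero or has positive degree, a contradiction. ∎

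## Appendix B. Proof of Lemma 5.2

The map $\nabla S$ is bounded and semialgebraic. Near all but finitely many points of the curve $x$, it is therefore continuous on each side of the curve and extends continuously to the curve from each side. On the side from which the given rays arrive, the limit is $\omega$. Let $\omega_1$ be the limit from the other side.

Passing to the limit in the nearest-point map shows that $y_1=x-S(x)\omega_1$ is a nearest point of $x$. Fix $\theta$. The inequality $S(x(\cdot))\le|x(\cdot)-y_1|$ is an equality at $\theta$, so $(S\circ x)'=\omega_1\cdot x'$. Comparing with (3.3), we find that $\omega_1$ is either $\omega$ or $\tilde\omega$.

If $\omega_1=\omega$ on an interval, then $S$ is $C^1$ near $x$. By Section 3, the ray continues past $x$, contrary to hypothesis.

Hence $\omega_1=\tilde\omega\neq\omega$. The point $x$ has two nearest points, so it is the end of the ray from each of them. ∎

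## Appendix C. Proof of Proposition 6.3

(1) Let $0\in\Omega$, and let $Y$ be a small circle of radius $r$ about $0$. The inward and outward rays together give

$$P_Y(\theta)=\int_0^rse^{-s^2}ds+\int_r^{b(\theta)}se^{-s^2}ds,$$

where $b(\theta)\omega\in\partial\Omega$. This does not depend on $r$.

(2) Take the boundary of a fixed rectangle, together with five movable rungs joining two opposite sides. Outside the rectangle, $S$ does not depend on the rungs. Inside, $\nabla S$ takes four values. The four corresponding masses depend continuously on five parameters, so they cannot determine the rungs.

(3) Let $\Omega=(0,1)^2$. Take three short, nearly horizontal circular arcs of radius $10$ through $(\frac14,\frac12)$, $(\frac12,\frac12)$ and $(\frac34,\frac12+\eta)$. Describe them by support functions $h_1,h_2,h_3$, with $h_k+h_k''=10$, on a common closed interval $I$ about $\pi/2$.

Choose first $\eta>0$ and then $I$ small. Every point of $\Omega$ on a normal line of an arc then has the foot of that normal as its nearest point. Every other point is nearest to an endpoint of an arc. Both facts persist under $C^2$-small perturbations of the $h_k$.

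For $\theta\in I$, the normal strips contribute to the directions $\theta$ and $\theta+\pi$ the densities

$$\sum_{k=1}^3e^{-h_k'^2}\int_{h_k}^{b_k}(s+h_k'')e^{-s^2}ds,\qquad \sum_{k=1}^3e^{-h_k'^2}\int_{a_k}^{h_k}(s+h_k'')e^{-s^2}ds.$$

Here $a_k<b_k$ mark the ends of the chord of $\Omega$, and are smooth functions of $(\theta,h_k')$. The matrix of coefficients of $(h_2'',h_3'')$ is invertible, because the second and third arcs are at different heights. Holding the two densities fixed is therefore a regular second-order system of differential equations for $(h_2,h_3)$.

Replace $h_1$ by $h_1+\sum_{l=1}^5\lambda_l\psi_l$, where the $\psi_l$ are linearly independent smooth functions supported in the interior of $I$. For small $\lambda$, solve the system with the original data at the left end of $I$.

The values of $(h_2,h_2',h_3,h_3')$ at the right end define a continuous map from a small sphere $S^4$ to $\mathbb R^4$. By the Borsuk–Ulam theorem, some $\lambda$ and $-\lambda$ give the same values.

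The two resulting shapes are distinct and smooth. They have the same endpoints, the same strips, and the same contributions from the strips. Their gradient distributions are therefore equal. ∎

## Appendix D. Proof of Theorem 6.4

Consider the Voronoi cells of $Y$, cut off by $\overline\Omega$. We impose three conditions.

1. Every cell vertex is a corner of $\Omega$ in one cell, a point of a side in two cells, or an interior point in three cells.
2. No two segments joining sites are parallel, and none is parallel or perpendicular to a side of $\Omega$.
3. The directions from the sites to the vertices of their cells are all distinct.

The first two conditions hold outside a proper algebraic set. For the third, let $a^L$ denote the reflection of a site $a$ in a side $L$. Modulo $\pi$ and up to a constant, the direction from $a$ to a vertex is

- $\arg(v-a)$ at a corner $v$;
- $\arg(b-a)-\arg(b-a^L)$ at a point of $L$ shared with the site $b$;
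- $\arg(b-a)+\arg(c-a)-\arg(b-c)$ at the circumcenter of $a,b,c$.

The second formula is the third with $c=a^L$.

Note that $\arg(b-a^L)+\arg(a-b^L)$ is constant, and keep one of these two functions for each pair of sites and each side. The arguments that remain are linearly independent modulo constants, since their differentials are singular on different subspaces of codimension two. The displayed expressions are therefore distinct modulo constants for distinct choices of a site and a vertex. So each coincidence of directions lies in a proper algebraic set.

Now assume the three conditions. Label each edge of a cell by the vector $de^{i\nu}$ from its site to the nearest point of the edge's line. By condition 2, these labels are all distinct.

While the ray from the site hits this edge, it contributes $\frac12d^2\sec^2(\theta-\nu)$ to the density, with $|\theta-\nu|<\pi/2$. By condition 3, the analytic expression for the density changes at each vertex direction by exactly

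$$\tfrac12d_2^2\sec^2(\theta-\nu_2)-\tfrac12d_1^2\sec^2(\theta-\nu_1),\qquad \nu_1\ne\nu_2 .$$

The poles of this function and their leading coefficients give both labels.

The density thus determines all the labels, together with the successor of each edge around its cell. The cycles of this successor map reconstruct each cell relative to its site.

The labels that are not normal to a side of $\Omega$ occur in opposite pairs $\pm(b-a)/2$. These pairs identify adjacent cells and the displacement between their sites. The adjacency graph is connected, so $Y$ is determined up to translation. The translation is fixed because the cells must fill $\overline\Omega$. ∎

## Appendix E. Proof of Theorem 6.5

Let $Y_1\ne Y_2$ belong to the stated class. Both have measure zero. The function $S_1$ is not affine on any open set, since the corresponding feet would fill a piece of a hyperplane. Also $S_1-S_2$ is nonconstant, because the two functions are distinct and both have minimum zero.

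There is therefore a closed ball on which $\nabla S_1$ and $\nabla S_2$ are continuous and have disjoint images, and on which $\nabla S_1$ takes infinitely many values.

Fix $m$. Choose $m$ of these values, and continuous functions $f_k$ that vanish on the image of the ball under $\nabla S_2$, with $f_k$ equal to $1$ at the $k$th value and $0$ at the others. The functions

$$g_k=f_k(\nabla S_1)-f_k(\nabla S_2)$$

are linearly independent in $L^2(\Omega)$. They remain so when the $f_k$ are approximated closely enough by polynomials with rational coefficients. Since polynomials are dense in $L^2(\Omega)$, there are multi-indices $\gamma_1,\dots,\gamma_m$ such that

$$\det\Big(\int_\Omega x^{\gamma_l}g_k\,dx\Big)_{k,l}\ne0. \tag{E.1}$$

All pairs $(Y_1,Y_2)$ lie in countably many semialgebraic families. Fix one such family, with $N$ parameters, and put $m=N+1$. Fix also rational polynomials $f_k$ and indices $\gamma_l$, and condition on all coefficients other than $\xi_{\gamma_1},\dots,\xi_{\gamma_m}$.

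If $\mu_{Y_1}=\mu_{Y_2}$, then $\int_\Omega wg_k\,dx=0$ for every $k$. Where (E.1) holds, these equations express $(\xi_{\gamma_1},\dots,\xi_{\gamma_m})$ as a function of the $N$ parameters. This function is definable by the theorem quoted in Section 6, so its image in $\mathbb R^{N+1}$ has measure zero.

The corresponding event is a projection of a Borel set, hence measurable, and it has probability zero by Fubini's theorem. A countable union over the families, polynomials and indices completes the proof. ∎

## References

[1] K. S. Gurumoorthy and A. Rangarajan, *Distance transform gradient density estimation using the stationary phase approximation*, arXiv:1104.3621.

[2] K. S. Gurumoorthy, A. Rangarajan and J. Corring, *Gradient density estimation in arbitrary finite dimensions using the method of stationary phase*, arXiv:1211.3038.

[3] N. Dalal and B. Triggs, *Histograms of oriented gradients for human detection*, Proc. CVPR, 2005.

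[4] B. K. P. Horn, *Extended Gaussian images*, Proc. IEEE 72 (1984).

[5] H. Abdallah and Q. Mérigot, *On the reconstruction of convex sets from random normal measurements*, arXiv:1402.5010.

[6] M. Boutin and G. Kemper, *On reconstructing n-point configurations from the distribution of distances or areas*, Adv. Appl. Math. 32 (2004).

[7] J. O'Hara, *Identification of generic polygonal domains by integral-geometric invariants*, arXiv:2608.02288.

[8] R. Ghrist, R. Levanger and H. Mai, *Persistent homology and Euler integral transforms*, J. Appl. Comput. Topol. 2 (2018).

[9] A. Ostrowski, *Sur les relations algébriques entre les intégrales indéfinies*, Acta Math. 78 (1946).

[10] M. Rosenlicht, *Integration in finite terms*, Amer. Math. Monthly 79 (1972).

[11] B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam, *Identifiability of deep generative models without auxiliary information*, Proc. NeurIPS, 2022.

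[12] M. Bialy and A. E. Mironov, *Angular billiard and algebraic Birkhoff conjecture*, Adv. Math. 313 (2017).

[13] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci. 12 (2002).

[14] T. Sauer, J. A. Yorke and M. Casdagli, *Embedology*, J. Stat. Phys. 65 (1991).

[15] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[16] R. Cluckers and D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J. 156 (2011).

[17] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).
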